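# On counterfactual inference with unstructured confounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study unit-level counterfactual inference from one $p$-dimensional observation per unit, in the exponential family model of Shah, Dwivedi, Shah and Wornell. Existing guarantees require the effect of the hidden confounder to have small metric entropy or low rank. We show that for continuous outcomes, counterfactual averages within a unit can be estimated with no such structure. The confounder may tilt every outcome by an arbitrary bounded amount, and it may steer the interventions in any way that respects overlap. For time-invariant interactions of finite range and any strength, a single trajectory suffices, and the minimax error is of order $\log\log p/\log p$. Now suppose that $n$ units share an unknown sparse network with no phase transition, and that $p$ is at most polynomial in $n$. Then the minimax error for binary interventions is of order $\log\log n/\log n+p^{-\Theta(1/\log\log p)}$. Our estimator never recovers the confounder. It expands the counterfactual in local polynomials of the hidden field and estimates each monomial almost without bias. We also obtain consistent estimates on planar networks and under adaptive interventions.

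## 1 Introduction

Suppose a recommender system interacts with one user for $p$ rounds. In each round the user has a mood that is not recorded and that affects both the product shown and the user's engagement. We ask how engaged this user would have been, on average, under other recommendations and the same sequence of moods.

Shah et al. (2022) posed this question and modeled it with an exponential family. In their model, the hidden variables of unit $i$ act through a field $\theta^{(i)}\in\mathbb R^p$. They estimate this field and plug it in, with a mean squared error proportional to the metric entropy of the set of possible fields, divided by $p$.

In their sequential and network examples, however, every time point or network member has its own hidden variable. Without further restrictions the entropy is then of order $p$, and the bound does not tend to zero. A better estimate of the field cannot help, since there is one unknown per observation.

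We show that the question can still be answered. Within their outcome model, we assume only that the field is bounded and that it does not determine the interventions completely. We use no instrument, proxy, factor structure or model for the dynamics of the confounder.

**Summary of contributions.**

1. On sparse networks with no phase transition, we estimate counterfactual averages of a unit with an arbitrary bounded field. If the interactions are known to accuracy $\varepsilon$, the error is $O(\varepsilon+p^{-c/\log\log p})$ (Theorem 1). Overlap makes the interactions estimable (Proposition 1).
2. For time-invariant sequential interactions of any strength, no other units are needed. One trajectory gives error $O(\log\log p/\log p)$, even if the interactions are specific to the unit (Theorem 2). The same rate holds for the unit's time-averaged counterfactual distribution in total variation (Corollary 1).
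3. We prove matching lower bounds (Theorem 3). We also show that the polynomial sample bound for the interaction matrix stated by Shah et al. (2022) cannot hold.
4. We extend consistency to planar and lattice networks under a variance bound, and to dynamic policies evaluated from adaptively collected data (Propositions 3 and 4).

**Outline.** Section 2 reviews earlier work. Section 3 gives the model and the estimator, and Section 4 states the guarantees. Sections 5 and 6 contain extensions and an application. Section 7 sketches the main proof, and Section 8 concludes. Full proofs are in the appendices.

**Notation.** We write $y_I$ and $y_{-I}$ for the coordinates of $y$ inside and outside $I\subseteq[p]=\{1,\dots,p\}$. The graph of a symmetric matrix $\Psi$ joins $t\ne u$ when $\Psi_{tu}\neq0$. The uniform law on $\{-1,1\}$ or on $[-1,1]$ is denoted by $U$. Positive constants $c,C$ may change from line to line. They depend only on the constants in the assumptions, which we treat as known.

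Let $\rho(N)=\log\log N/\log N$ for $N\ge e^e$, and $\rho(N)=1/e$ otherwise. This function is nonincreasing, $\rho(c\sqrt N)\le C\rho(N)$, and $e^{-c/\rho(N)}=N^{-c/\log\log N}$ for $N\geq e^e$. For any $C$, a small enough $c$ and a large enough $C'$ give
$$
(Cm)^{Cm}\le N^{1/4}\ \text{ if }1\le m\le \frac{c}{\rho(N)},\qquad \frac{NC^m}{m!}\le\frac1{10}\ \text{ if }m\ge \frac{C'}{\rho(N)}. \tag{1}
$$

## 2 Background and related work

**Unit-level counterfactual inference.** Methods that remove hidden confounding usually restrict its dimension or use auxiliary variables. Examples are factor models (Abadie et al., 2010), proxies (Miao et al., 2018) and identifiable mixtures (see Sood and Shah, 2026).

Apart from Shah et al. (2022), the closest work is Paschalidis et al. (2026). They estimate counterfactual averages like ours from one sample of a sequential Ising model, assuming a low-rank field and Dobrushin's condition. They note that an unrestricted field can absorb any treatment effect. This obstruction disappears when outcomes are continuous and assignment satisfies overlap.

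Overlap given the hidden variable is the standard assumption of sensitivity analysis (Rosenbaum, 2002), where it ordinarily yields intervals of fixed width. Cai et al. (2025) characterize when restrictions on outcome laws and propensities identify population average effects without unconfoundedness. Our estimands concern one unit with dependent outcomes.

**Exponential family learning.** One-sample estimation under entropy conditions was developed by Dagan et al. (2021), and Taeb et al. (2020) study low-rank latent fields. We borrow two devices from this area: dividing by the interaction weight (Vuffray et al., 2016), and differentiating the density to remove its normalization (Hyvärinen, 2005).

Our preliminary estimate of the interactions is a form of identification at infinity (Chamberlain, 1986; D'Haultfœuille and Maurel, 2013), applied to an analytic continuation of the density. Gassiat et al. (2022) use growth of Laplace transforms for identification in deconvolution. Kotekal (2024) obtains the rate $\rho(n)$ for the noise variance in the normal means model with bounded means.

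**Polynomial methods.** Estimating functionals by polynomial approximation, with lower bounds by moment matching, follows Lepski et al. (1999) and Cai and Low (2011). They treat additive functionals under independent noise of known law. A counterfactual here depends on the entire field, and the observations are dependent with an imperfectly known law. To localize it, we use the interpolation method of Barvinok (2016) and the locality of its coefficients (Patel and Regts, 2017).

## 3 Problem formulation and algorithm

### 3.1 Causal mechanism and estimands

There are $n\ge1$ independent units, not necessarily identically distributed. Unit $i$ has hidden covariates $z^{(i)}$ of any dimension, interventions $a^{(i)}\in\mathcal A^p$, and outcomes $y^{(i)}\in[-1,1]^p$. Here $\mathcal A$ is $\{-1,1\}$ or $[-1,1]$. Observed covariates can be included in $z^{(i)}$. We observe $(a^{(i)},y^{(i)})$ once.

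For $\eta\in\mathbb R^p$ and symmetric $\Psi$, define the density
$$
f(y;\eta,\Psi)=\exp(\eta^\top y+y^\top\Psi y)/Z(\eta,\Psi),\qquad y\in[-1,1]^p .
$$
As in the conditional model of Shah et al. (2022, Section 5.1), the potential outcomes satisfy
$$
y^{(i)}(a)\mid z^{(i)}\ \sim\ f(\,\cdot\,;\theta^{(i)}+\Phi a,\Psi), \tag{2}
$$
where $\theta^{(i)}$ is an unknown function of $z^{(i)}$ and the matrices $\Phi,\Psi$ are unknown. Given $z^{(i)}$, the potential outcomes are independent of $a^{(i)}$, and $y^{(i)}=y^{(i)}(a^{(i)})$.

Fix an alternative intervention $\tilde a\in\mathcal A^p$, a measurable $g:[-1,1]\to[-1,1]$, and weights with $\|w\|_1=1$. Write $\mu_t(\eta,\Psi)=\int g(y_t)f(y;\eta,\Psi)\,dy$. The estimand is
$$
\mu^{(i)}(\tilde a)=\sum_t w_t\,\mathbb E\big[g(y_t^{(i)}(\tilde a))\mid z^{(i)}\big]=\sum_t w_t\,\mu_t(\theta^{(i)}+\Phi\tilde a,\Psi).
$$
The choice $g(y)=y$, $w_t=1/p$ gives the unit's *average counterfactual outcome*. Other choices give averages over time windows and distribution functions.

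### 3.2 Modeling constraints

**Assumption 1 (Bounded field, sparse interactions).** We have $\|\theta^{(i)}\|_\infty\le\alpha$. Every row and column of $\Phi$ and $\Psi$ has at most $d$ nonzero entries and $\ell_1$ norm at most $\beta$.

**Assumption 2 (Overlap).** For some $\Gamma>1$ and all $i,u$, the law of $a_u^{(i)}$ given $(z^{(i)},a_{-u}^{(i)})$ has a density with respect to $U$ with values in $[1/\Gamma,\Gamma]$.

Shah et al. (2022) exclude phase transitions through a covariance bound. We use an analytic condition for the same purpose. For $r\in(0,1/2]$, let $\mathbb B$ be the box of pairs $(\eta,\Psi')$ such that $\|\eta\|_\infty\le\alpha+\beta+r$ and $\Psi'$ is symmetric, vanishes wherever $\Psi$ does, and is entrywise within $r$ of $\Psi$.

**Assumption 3 (No phase transition).** For all $(\eta,\Psi')\in\mathbb B$ and all $t$, the function $\lambda\mapsto\mu_t(\lambda\eta,\lambda\Psi')$ extends holomorphically to $\{\lambda\in\mathbb C:\operatorname{dist}(\lambda,[0,1])<r\}$, with modulus at most $1/r$.

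Proposition 2 verifies this condition for weakly coupled networks and for all sequential models of finite range.

### 3.3 An algorithm that does not recover the field

Let $\mathrm{Le}_k$ be the Legendre polynomials, and put
$$
K_m(s,y)=\sum_{k=0}^m(k+\tfrac12)\,\mathrm{Le}_k(s)\,\mathrm{Le}_k(y).
$$
Then $\int_{-1}^1K_m(s,y)P(y)\,dy=P(s)$ for every polynomial $P$ of degree at most $m$ and every real $s$.

#### 3.3.1 Interaction estimate

Each coefficient is attached to a pair $(x,y)$ of observed coordinates. We attach $\gamma=\Phi_{tu}$ to $(a_u,y_t)$, and $\gamma=2\Psi_{tu}$ to $(y_u,y_t)$ for $u<t$. In both cases put $\psi=\Psi_{tt}$, and let $\mathcal X$ be the range of $x$. Given $n$ observations of the pair, define
$$
\widehat F(s;A,\psi')=\frac1n\sum_{j=1}^n\mathbf 1\{x_j\in A\}\,e^{-\psi'y_j^2}K_m(s,y_j).
$$
For failure probability $\delta$, put $N=n/\log(2/\delta)$. Let $S$ be the largest power of two not exceeding $c/\rho(N)$, and let $m=\lceil CS\rceil$. Start from $\hat\psi=0$. For $s=2,4,\dots,S$, update
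$$
\hat\psi\leftarrow\hat\psi+s^{-2}\log\widehat F(s;\mathcal X,\hat\psi),\quad\text{rounded to a multiple of }1/S. \tag{3}
$$
With $A_\pm=\{x\in\mathcal X:|x\mp1|\le1/S\}$, set
$$
\hat\gamma=\frac1{2S}\log\frac{\widehat F(S;A_+,\hat\psi)}{\widehat F(S;A_-,\hat\psi)}. \tag{4}
$$
Return zeros if $S<2$ or if a logarithm is undefined. Finally, set to zero each estimated coefficient whose modulus is at most its error bound from Lemma 2.

#### 3.3.2 Causal estimate

Call $(\widehat\Phi,\widehat\Psi)$ **$\varepsilon$-accurate** if $\widehat\Psi$ is symmetric, all entrywise errors are at most $\varepsilon$, and both matrices vanish wherever the true ones do. Fix a unit with data $(a,y)$ and set
$$
L=\frac1{\|w\|_2^2\log(2/\delta)},\qquad m=\Big\lfloor\min\Big\{\frac c{\rho(L)},\,\varepsilon^{-1/4}\Big\}\Big\rfloor,\qquad M=C_0m^2,
$$
where $C_0$ is a large integer constant.

**Expanding the counterfactual.** Let $\varphi(\zeta)=-\frac r2\log\big(1-(1-e^{-2/r})\zeta\big)$, so that $\varphi(0)=0$ and $\varphi(1)=1$. Define $Q_{t,k}$ by the Taylor expansion
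$$
\mu_t(\varphi(\zeta)\eta,\varphi(\zeta)\Psi')=\sum_{k\ge0}Q_{t,k}(\eta,\Psi')\,\zeta^k .
$$
Each $Q_{t,k}$ is a polynomial. Using multi-indices $\nu$, define coefficients $c_{t,\nu}$ by
$$
\sum_{k\le m}Q_{t,k}\big(\eta+\widehat\Phi(\tilde a-a),\widehat\Psi\big)=\sum_\nu c_{t,\nu}\,\eta^\nu. \tag{5}
$$

**Estimating the monomials.** Put $\widehat H(y)=y^\top\widehat\Psi y$ and $T_0=1$. For $\nu$ with nonempty support $I$, let
$$
T_\nu(y)=\int_{[-1,1]^I}e^{\widehat H(x_I,y_{-I})-\widehat H(y)}\prod_{u\in I}\partial_{x_u}^{\nu_u}K_M(x_u,y_u)\,dx_I. \tag{6}
$$
Set $\hat\mu_t=\sum_\nu c_{t,\nu}T_\nu(y)$. Our estimate $\hat\mu^{(i)}(\tilde a)$ is $\sum_tw_t\hat\mu_t$, clipped to $[-1,1]$. Each $\hat\mu_t$ involves $m^{O(m)}\le p^{O(1)}$ integrals of dimension at most $m$. No global partition function is evaluated.

## 4 Main results

### 4.1 Guarantee for the interaction estimate

**Proposition 1 (Interactions under overlap).** Under Assumptions 1 and 2, apply (3)–(4) to each coefficient with failure probability $\delta/(2p^2)$. With probability at least $1-\delta$, the result is $\varepsilon$-accurate with $\varepsilon=C\rho\big(n/\log(2p/\delta)\big)$.

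The proof is in Appendix A.

### 4.2 Guarantees for the outcome estimate

**Theorem 1 (Unit-level counterfactuals with an arbitrary field).** Suppose Assumptions 1 and 3 hold. Fix an $\varepsilon$-accurate $(\widehat\Phi,\widehat\Psi)$ and $\delta\in(0,1)$. Conditionally on $(z^{(i)},a^{(i)})$, with probability at least $1-\delta$,
$$
\big|\hat\mu^{(i)}(\tilde a)-\mu^{(i)}(\tilde a)\big|\le C\varepsilon+Ce^{-c/\rho(L)}.
$$
If Assumption 2 also holds and the interactions are estimated from the other units, then with probability at least $1-2\delta$,
$$
\big|\hat\mu^{(i)}(\tilde a)-\mu^{(i)}(\tilde a)\big|\le C\rho\Big(\frac n{\log(2p/\delta)}\Big)+Ce^{-c/\rho(L)}. \tag{7}
$$

For uniform weights and fixed $\delta$, the last term is $O(p^{-c/\log\log p})$. No measure of the complexity of the field appears. The next result shows when Assumption 3 holds.

**Proposition 2 (Networks and sequences).** Under Assumption 1, Assumption 3 holds for every $g$, with $r$ independent of $p$, in each of these cases:

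(a) the graph is arbitrary and $\sum_{u\ne t}|\Psi_{tu}|\le1/4$ for all $t$;

(b) $\beta$ is arbitrary and $\Psi_{tu}=0$ whenever $|t-u|>b$, for a constant $b$.

Call the interactions *time-invariant with range $b$* if $\Phi_{tu}$ and $\Psi_{tu}$ depend only on $t-u$ and vanish for $|t-u|>b$. This imposes nothing on the field or on the assignment mechanism.

**Theorem 2 (One trajectory suffices).** Let $n=1$ and $w_t=1/p$. Suppose Assumptions 1 and 2 hold, and the interactions are unknown and time-invariant with range $b$. There is an estimator such that, conditionally on $z^{(1)}$, with probability at least $1-\delta$,
$$
\big|\hat\mu^{(1)}(\tilde a)-\mu^{(1)}(\tilde a)\big|\le C\rho\Big(\frac p{\log(2/\delta)}\Big).
$$

Since the statement is conditional on $z^{(1)}$, the matrices $\Phi$ and $\Psi$ may themselves depend on the hidden covariates. For time-invariant interactions, this covers the unit-specific quadratic terms left open by Shah et al. (2022, Section 8). Both theorems are proved in Appendix B, and Proposition 2 is proved in Appendix D.

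### 4.3 Sharpness

Let $\tau=\mu^{(1)}(\mathbf 1)-\mu^{(1)}(-\mathbf 1)$, with $g(y)=y$ and $w_t=1/p$. This is the effect on unit 1 of always treating rather than never treating.

**Theorem 3 (Lower bounds).** Fix $\alpha,\beta>0$ and $\Gamma>1$. Consider models satisfying Assumptions 1 and 2 with identically distributed units, $\Psi=0$, and $\Phi$ a multiple of the identity.

(a) For all $n,p$ and every estimator $\hat\tau$, some such model has $|\hat\tau-\tau|\ge c\rho(np)$ with probability at least $1/3$.

(b) For binary interventions and all large $p$, there is one such model in which, for every $n$, every estimator has $|\hat\tau-\tau|\ge e^{-C/\rho(p)}$ with probability at least $1/3$. The estimator may know the entire population law.

The proof is in Appendix C. Part (a) shows that Theorem 2 is minimax optimal. When $p\le n^{O(1)}$, it also matches the first term of (7). Part (b) matches the second term, up to the constant in the exponent.

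**Why the assumptions are needed.** Take $\Psi=0$ and independent coordinates. In each case below, a small effect $\gamma>0$ cannot be distinguished from no effect.

- *Without overlap*, the field $\theta_t=\gamma a_t$ imitates the effect.
- *With exponential tails in place of boundedness*, the joint densities proportional to $e^{-2|\theta|+(\theta+\gamma a)y}$ and $e^{-2|\theta-\gamma a|+\theta y}$ both satisfy overlap. They give the same law of $(a,y)$.
- *With outcomes in $\{-1,1\}$*, a field $\theta\in\{\pm\alpha\}$ with $\mathbb E[\tanh\theta\mid a]=\tanh(\gamma a)$ imitates the effect and satisfies overlap.

**Relation to an earlier bound.** Apply Theorem 1 in the arXiv version of Shah et al. (2022) to two observed variables, with fields in $[-\alpha,\alpha]^2$. The entropy term in its bound for the interaction matrix vanishes once $n\varepsilon^2\ge2\alpha$. It therefore asserts accuracy $\varepsilon$ from $\operatorname{poly}(1/\varepsilon)$ units.

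This is impossible, even in their joint model. Consider the density proportional to $\exp(-z^2/(4\gamma)+z(a+y))$ on $\mathbb R\times[-1,1]^2$, with $\gamma\le\alpha/8$. Integrating out $z$ gives the unconfounded model proportional to $e^{\gamma(a+y)^2}$. Conditioning instead on $|z|\le\alpha$ gives a model with bounded fields and zero interaction matrix. Both satisfy their assumptions for small $\gamma$.

Since $z\mid a,y\sim N(2\gamma(a+y),2\gamma)$, the two observed laws are within $2e^{-\alpha^2/(16\gamma)}$ in total variation. Distinguishing them requires $e^{\Omega(1/\gamma)}$ units. The step that fails in their proof treats a product of $n$ covers of radius $\varepsilon$ as an $\ell_1$ cover of radius $\varepsilon$, rather than $n\varepsilon$. We use none of their results below.

## 5 Possible extensions

The next two results give consistency without a rate. They are proved in Appendix E.

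### 5.1 Planar and lattice networks

A family of graphs is *hyperfinite* if, for every $\xi>0$, deleting at most $\xi p$ edges leaves components of size at most $k(\xi)$. We treat $k(\cdot)$ as known. Boxes in a fixed lattice are hyperfinite, and so are planar graphs of bounded degree (Lipton and Tarjan, 1980). On such graphs, a covariance bound of the kind used by Shah et al. (2022) can replace Assumption 3.

**Proposition 3.** Suppose Assumptions 1 and 2 hold and the graphs of $\Psi$ are hyperfinite. Suppose also that $\operatorname{Var}(\sum_ty_t)\le Cp$ under $f(\cdot;\eta,\Psi)$ whenever $\|\eta\|_\infty\le\alpha+\beta+1$. If $p\to\infty$ and $n/\log p\to\infty$, then each unit's average counterfactual outcome can be estimated consistently.

### 5.2 Adaptive interventions

To let recommendations respond to past engagement, we use the autoregressive counterpart of (2). Condition on the hidden covariates, so that $\theta_1,\dots,\theta_p\in[-\alpha,\alpha]$ are fixed. The variables are generated in the order $a_1,y_1,a_2,y_2,\dots$.

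Given the past, $a_t$ has any density in $[1/\Gamma,\Gamma]$, which may depend on the whole hidden sequence. Then $y_t$ has density $f(\cdot;\theta_t+\gamma^\top x_t,\psi)$, where
$$
x_t=(a_{t-b},\dots,a_t,y_{t-b},\dots,y_{t-1}),\qquad \|\gamma\|_1,|\psi|\le\beta.
$$
Variables with nonpositive index are zero. A *policy* is a fixed, possibly randomized, rule that chooses $a_t$ from the last $b$ outcomes. Its *value* is $p^{-1}\sum_t\mathbb E y_t$ when it is run against the same hidden sequence.

**Proposition 4.** The value of any given policy can be estimated consistently from one trajectory as $p\to\infty$, uniformly over the hidden sequence, the assignment mechanism, $\gamma$ and $\psi$.

## 6 Application: Counterfactual distributions and choice of schedule

Let $\bar f_{\tilde a}$ be the average over $t$ of the densities of $y_t^{(1)}(\tilde a)$ given $z^{(1)}$.

**Corollary 1.** In the setting of Theorem 2, fix a list of at most $e^{\sqrt p}$ intervention sequences. With probability at least $1-e^{-\sqrt p}$, one trajectory gives estimates of all the corresponding $\bar f_{\tilde a}$ with total variation error at most $C\rho(p)$.

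*Proof.* Divide $[-1,1]$ into $J=\lceil1/\rho(p)\rceil$ equal bins. Apply Theorem 2 to each listed sequence and each indicator of a union of bins, with $\delta=2^{-J}e^{-2\sqrt p}$. With the stated probability, all errors are at most $C\rho(p)$.

For each sequence, choose the probability histogram that minimizes the largest discrepancy from these estimates. It is within $C\rho(p)$ of the histogram of $\bar f_{\tilde a}$ in total variation. Finally, $\bar f_{\tilde a}$ is a mixture of densities proportional to $e^{\xi y+\psi y^2}$ with bounded parameters. It is therefore $C$-Lipschitz and within $C/J$ of its own histogram. ∎

In particular, the sequence with the largest estimated mean is within $C\rho(p)$ of the best listed sequence for this user.

## 7 Proof sketch

**Estimating the interactions.** The density of $y$ on an event $\{x\in A\}$ is $e^{\psi y^2}$ times a Laplace transform, so it extends beyond $[-1,1]$. At a distant point $s$, changing $x$ from $-1$ to $1$ multiplies it by $e^{2\gamma s}$. By overlap, confounding contributes only a bounded factor. The data permit extrapolation as far as $s\asymp1/\rho(n)$.

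**Estimating the counterfactual.** Let $\eta=\theta+\Phi a$ be the factual field. Assumption 3 makes each counterfactual mean a local polynomial of degree $m$ in $\eta$, up to an error $e^{-cm}$. After the interaction weight is divided out, differentiating the density in $y_u$ multiplies it by $\eta_u$. The statistic $T_\nu$ performs this differentiation through the kernel $K_M$.

With exact interactions, the conditional mean of $T_\nu$ is nearly $\eta^\nu$ for every configuration of the surrounding outcomes. Its size is $m^{O(m)}$, which averaging over $p$ sites absorbs when $m\asymp1/\rho(p)$.

A direct bound would also multiply the interaction error by $m^{O(m)}$, which would destroy the rate. We show instead that this error acts on the polynomial as a small translation and a heat operator. Markov's inequality bounds the effect on the term of degree $k$ by $C\varepsilon k^4e^{-ck}$. These bounds sum to $C\varepsilon$.

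## 8 Discussion

Structure in the field is needed to recover it coordinate by coordinate. It is not needed for a unit's counterfactual averages. Without it the rates are slow and our constants are large, so the results describe what the data determine more than they supply a practical procedure. Identification also relies on the exponential family form of (2).

The constant in the exponent of $p^{-\Theta(1/\log\log p)}$ remains open, as do the optimal rates in Section 5. We also do not know whether a covariance bound alone suffices on every graph of bounded degree.

## Appendix A. Proof of Proposition 1

Call a law of $(x,y)$ on $\mathcal X\times[-1,1]$ *basic with parameters $(\gamma,\psi)$* if its density with respect to $U\times\text{Lebesgue}$ is
$$
q(x)\exp\big((\xi+\gamma x)y+\psi y^2\big),\qquad |\xi|,|\gamma|,|\psi|,|\log q|\le B .
$$
Here $B\ge1$ is a constant.

**Lemma 1 (Pairs are basic).** Under Assumptions 1 and 2, each pair in Section 3.3.1 has a basic law given $z$ and all other observed coordinates of its unit, with $B=B(\alpha,\beta,\Gamma)$.

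**Lemma 2 (Estimation from basic pairs).** Suppose that, given the earlier pairs, each of $(x_1,y_1),\dots,(x_n,y_n)$ has a law that is a mixture of basic laws with the same fixed $(\gamma,\psi)$. Then with probability at least $1-\delta$,
$$
|\hat\gamma-\gamma|+|\hat\psi-\psi|\le C\rho(N),\qquad N=n/\log(2/\delta).
$$

These lemmas and a union bound show that all estimated coefficients have error at most $\varepsilon/2$. Thresholding at $\varepsilon/2$ removes every false nonzero entry and leaves errors at most $\varepsilon$. This proves Proposition 1.

### A.1 Proof of Lemma 1

Let $\pi$ be the density in Assumption 2. For the pair $(a_u,y_t)$, the conditional density has the basic form with
$$
\xi=\theta_t+\sum_{v\ne u}\Phi_{tv}a_v+2\sum_{v\ne t}\Psi_{tv}y_v,\qquad
q(a_u)\propto\frac{\pi(a_u\mid z,a_{-u})\exp\big(a_u\sum_{v\ne t}\Phi_{vu}y_v\big)}{Z(\theta+\Phi a,\Psi)} .
$$
Here $|\xi|\le\alpha+3\beta$. Every partial derivative of $\log Z$ in $\eta$ has modulus at most one, so $\log q$ varies by at most $2\log\Gamma+4\beta$. Normalization then bounds $|\log q|$.

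For the pair $(y_u,y_t)$, the same argument applies with $q(y_u)\propto\exp(\xi'y_u+\Psi_{uu}y_u^2)$ and $|\xi'|\le\alpha+3\beta$. ∎

### A.2 Proof of Lemma 2

**An extrapolation bound.** We have $|\mathrm{Le}_k|\le1$ on $[-1,1]$ and $|\mathrm{Le}_k(s)|\le(2|s|)^k$ for real $|s|\ge1$. Hence
$$
|K_m(s,y)|\le\tfrac12(8|s|)^m\qquad(|s|\ge1\geq|y|). \tag{8}
$$
Let $s\ge1$, and let $F$ be entire with modulus at most $F^*$ on the disc of radius $32s$. By Cauchy's estimate, its Taylor remainder after degree $m$ is at most $2F^*(|\zeta|/(32s))^{m+1}$ for $|\zeta|\le s$. The kernel reproduces the Taylor polynomial, so
$$
\Big|\int_{-1}^1K_m(s,y)F(y)\,dy-F(s)\Big|\le2F^*\big[(8s)^m(32s)^{-m-1}+32^{-m-1}\big]\le4^{-m}F^*. \tag{9}
$$

**Accuracy of $\widehat F$.** Let $\langle\cdot\rangle$ denote integration over $(\xi,q)$ against the average of the $n$ conditional mixing laws. This is a random probability measure. Define the entire functions
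$$
G_A(\zeta)=\Big\langle\int_Aq(x)e^{(\xi+\gamma x)\zeta}\,U(dx)\Big\rangle,\qquad F_A(\zeta)=e^{(\psi-\psi')\zeta^2}G_A(\zeta).
$$
The conditional means of the summands of $\widehat F(s;A,\psi')$ average to $\int K_m(s,y)F_A(y)\,dy$.

Consider all triples with $s\in\{2,4,\dots,S\}$, $A\in\{\mathcal X,A_+,A_-\}$, and $\psi'\in S^{-1}\mathbb Z\cap[-11B,11B]$. There are at most $CS^2$ of them. By (8) and Azuma's inequality, with probability at least $1-\delta$, each $\widehat F$ is within $(CS)^{Cm}N^{-1/2}$ of that average.

Suppose also that $|\psi'-\psi|\le10B/s$. Then $|F_A|\le e^{CS}$ on the disc of radius $32s$. Since $U(A)\ge1/(2S)$, we also have $F_A(s)\ge e^{-14BS}$.

Choose $m/S$ large enough that the error in (9) is at most $e^{-14BS}/4$. Then use (1) to choose the constant in the definition of $S$ so small that the stochastic error obeys the same bound. For all such triples,
$$
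\tfrac12\le\widehat F(s;A,\psi')/F_A(s)\le\tfrac32. \tag{10}
$$

**The iteration.** Suppose $|\hat\psi-\psi|\le10B/s$ before step $s$, as is true for $s=2$. Since $|\log G_{\mathcal X}(s)|\le3Bs$, equation (10) bounds the error after the update by
$$
(3Bs+\log2)/s^2+1/S\le5B/s.
$$
This is the hypothesis for step $2s$. The final error is at most $5B/S$.

For $x\in A_\pm$, we have $|\log q(x)+\gamma S(x\mp1)|\le2B$. Thus $G_{A_\pm}(S)$ is within a factor $e^{2B}$ of $e^{\pm\gamma S}U(A_\pm)\langle e^{\xi S}\rangle$. Since $U(A_+)=U(A_-)$, equations (4) and (10) give $|\hat\gamma-\gamma|\le(4B+\log3)/(2S)$.

Finally, $1/S\le C\rho(N)$. If $S<2$, the claim is trivial after increasing $C$. ∎

## Appendix B. Proofs of Theorems 1 and 2

If $m=0$ or $4d\varepsilon>r$, Theorem 1 follows from clipping, so assume otherwise. Condition on the unit's $(z,a)$ and put
$$
\eta=\theta+\Phi a,\qquad\tilde\eta=\theta+\Phi\tilde a,\qquad D=\Psi-\widehat\Psi,\qquad\mathcal D=\sum_{u,v}D_{uv}\,\partial_{\eta_u}\partial_{\eta_v}.
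$$
On polynomials, $e^{\mathcal D}$ is a finite sum. Write $\|Q\|_{\mathbb B}=\sup_{\mathbb B}|Q|$, and let $V_t$ be the ball of radius $m$ about $t$ in the graph of $\Psi$. We use three lemmas, proved in Sections B.1–B.3.

**Lemma 3 (Local expansion).** The function $Q_{t,k}$ is a polynomial of degree at most $k$ in $(\eta,\Psi')$. We have $\|Q_{t,k}\|_{\mathbb B}\le Ce^{-ck}$, and $\sum_kQ_{t,k}=\mu_t$ on $\mathbb B$. The polynomial (5) involves only coordinates in $V_t$, and $\sum_\nu|c_{t,\nu}|\le(Cm)^{Cm}$.

**Lemma 4 (Monomial statistics).** Let $y\sim f(\cdot;\eta,\Psi)$, where $\|\eta\|_\infty$ and the absolute row sums of $\Psi,\widehat\Psi$ are bounded by a constant. Let $\nu$ have support $I$ and $|\nu|\le m$, and let $P_\nu(\eta)=\eta^\nu$. For any $m,M\ge1$, we have $|T_\nu|\le(CM)^{Cm}$ and
$$
\Big|\mathbb E\big[T_\nu(y)-(e^{\mathcal D}P_\nu)(\eta+2Dy)\mid y_{-I}\big]\Big|\le(CMm)^{Cm}\,2^{-M}.
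$$
Moreover, $T_\nu$ depends only on the coordinates in $I$ and their neighbors in the graph of $\widehat\Psi$.

**Lemma 5 (Stability).** Let $Q$ be a polynomial of degree at most $k$, with $\varepsilon k^4\le1$. If $\|\eta'-\tilde\eta\|_\infty\le4d\varepsilon$, then
$$
\big|(e^{\mathcal D}Q)(\eta',\widehat\Psi)-Q(\tilde\eta,\Psi)\big|\le C\varepsilon k^4\|Q\|_{\mathbb B}.
$$

**Bounding the bias.** Take $C_0$ so large that the error in Lemma 4, multiplied by $\sum_\nu|c_{t,\nu}|$, is at most $2^{-m}$ for all $m\ge1$. The operator $e^{\mathcal D}$ commutes with translations. The tower property therefore gives
$$
\Big|\mathbb E\Big[\hat\mu_t-\sum_{k\le m}(e^{\mathcal D}Q_{t,k})(\eta',\widehat\Psi)\ \Big|\ y_{-V_t}\Big]\Big|\le2^{-m},\qquad\eta'=\eta+2Dy+\widehat\Phi(\tilde a-a).
$$
For every $y$, we have $\|\eta'-\tilde\eta\|_\infty\le4d\varepsilon$. By Lemmas 3 and 5,
$$
\big|\mathbb E[\hat\mu_t\mid y_{-V_t}]-\mu_t(\tilde\eta,\Psi)\big|\le2^{-m}+C\varepsilon\sum_{k\le m}k^4e^{-ck}+C\sum_{k>m}e^{-ck}\le C\varepsilon+Ce^{-cm}. \tag{11}
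$$

**Bounding the fluctuations.** Greedily color $[p]$ with $\chi\le(d+1)^{2m+1}$ colors, so that sites of the same color have distance at least $2m+2$. Within a color class, the balls $V_t$ are disjoint and no edge joins two of them.

Condition on all outcomes outside these balls. By the Markov property, the statistics $\hat\mu_t$ in the class are independent, with means $\mathbb E[\hat\mu_t\mid y_{-V_t}]$. By Lemmas 3 and 4 they are bounded by $(Cm)^{Cm}$. Hoeffding's inequality and a union bound over colors show that, with probability at least $1-\delta$,
$$
\Big|\sum_tw_t\big(\hat\mu_t-\mathbb E[\hat\mu_t\mid y_{-V_t}]\big)\Big|\le\chi(Cm)^{Cm}\|w\|_2\sqrt{2\log(2\chi/\delta)}\le(C'm)^{C'm}L^{-1/2}.
$$
By (1), this is at most $L^{-1/4}\le e^{-c/\rho(L)}$. The choice of $m$ also gives $e^{-cm}\le C\varepsilon+Ce^{-c'/\rho(L)}$. Combining these bounds with (11) proves the first part of Theorem 1. The second part follows from Proposition 1 and the independence of units. ∎

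**Proof of Theorem 2.** We may assume $p>2b$. There are $3b+2$ unknown coefficients. Each is attached to at least $(p-b)/2$ pairs that share no variable. For outcome–outcome pairs, this follows by taking a matching in a union of paths.

Order these pairs. The earlier pairs are among the conditioning variables in Lemma 1, so Lemma 2 applies conditionally on $z$. With probability at least $1-\delta/2$, all errors are at most $\varepsilon_0=C\rho(p/\log(2/\delta))$.

Round the estimates to multiples of $\varepsilon_0$, and then threshold at $2\varepsilon_0$. On the preceding event, the result is $4\varepsilon_0$-accurate. Given $z$, there are at most $9^{3b+2}$ time-invariant $4\varepsilon_0$-accurate candidates on this grid. Assumption 3 holds by Proposition 2(b). Apply Theorem 1 to every candidate and take a union bound, which accounts for using the data twice. Since $e^{-c/\rho}\le C\rho$, the result follows. ∎

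### B.1 Proof of Lemma 3

Let $R=(1-e^{-1-2/r})/(1-e^{-2/r})>1$. For $|\zeta|\le R$,
$$
-r/2\le\operatorname{Re}\varphi(\zeta)\le1+r/2,\qquad|\operatorname{Im}\varphi(\zeta)|\le\pi r/4.
$$
Hence $\operatorname{dist}(\varphi(\zeta),[0,1])<r$. Assumption 3 and Cauchy's estimate give $\|Q_{t,k}\|_{\mathbb B}\le r^{-1}R^{-k}$. Evaluating the series at $\zeta=1$ gives $\mu_t$.

Put $H(y)=\eta^\top y+y^\top\Psi'y$, and let $\operatorname{cum}$ denote joint cumulants under the uniform law on $[-1,1]^p$. Then
$$
Q_{t,k}=\sum_{l\le k}\frac{[\zeta^k]\varphi(\zeta)^l}{l!}\,\operatorname{cum}\big(g(y_t),H,\dots,H\big),
$$
where $H$ appears $l$ times and $[\zeta^k]$ extracts a Taylor coefficient. This is a polynomial of degree at most $k$. Since $|\varphi|\le2$ on the unit disc, $|[\zeta^k]\varphi^l|\le2^l$.

Expand each $H$ into its terms $\eta_uy_u$ and $\Psi'_{uv}y_uy_v$. A cumulant vanishes if its arguments split into two groups using disjoint sites. So a contributing $l$-tuple can be ordered in such a way that each term contains $t$ or a site of an earlier term. All its sites are then within distance $l$ of $t$.

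Each site belongs to at most $2d+1$ terms, and each term adds at most one new site. There are thus at most $l!\,(l(2d+1))^l$ contributing tuples. By the partition formula, a cumulant of $l+1$ variables bounded by one has modulus at most $(l+1)^{l+1}l!$.

For $k\le m$, the absolute coefficients of $Q_{t,k}(\cdot,\widehat\Psi)$ therefore sum to at most $(Cm)^{Cm}$. The bounded shift in (5) multiplies this by at most $C^m$. ∎

### B.2 Proof of Lemma 4

The case $\nu=0$ is trivial, and the locality statement follows from (6). Markov's inequality for polynomials gives
$$
|\partial_x^jK_M(x,y)|\le\tfrac12(M+1)^{2j+2}\quad\text{on }[-1,1]^2. \tag{12}
$$
Changing at most $m$ coordinates changes $\widehat H$ by at most $Cm$. Hence $|T_\nu|\le e^{Cm}(M+1)^{4m}$.

Fix $y_{-I}$. Let $E(y_I)$ be $\exp(\eta^\top y+y^\top Dy)$ divided by its value at $y_I=0$. The conditional density of $y_I$ is proportional to $e^{\widehat H(y)}E(y_I)$. Let $\Pi$ be the integral operator with kernel $\prod_{u\in I}K_M(x_u,y_u)$. The factor $e^{-\widehat H(y)}$ in (6) cancels against the density, and Fubini's theorem gives
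$$
\mathbb E[T_\nu\mid y_{-I}]=\frac{\int e^{\widehat H(x_I,y_{-I})}(\partial^\nu\Pi E)(x_I)\,dx_I}{\int e^{\widehat H(x_I,y_{-I})}E(x_I)\,dx_I}=\mathbb E\Big[\frac{\partial^\nu\Pi E}{E}(y_I)\ \Big|\ y_{-I}\Big]. \tag{13}
$$

On the complex polydisc of radius 4, we have $e^{-Cm}\le|E|\le e^{Cm}$. Let $E_M$ be the Taylor polynomial of $E$ of total degree $M$. Cauchy's estimate applied to $\zeta\mapsto E(\zeta y_I)$ gives $|E-E_M|\le e^{Cm}2^{-M}$ on the polydisc of radius 2. On the real cube, a second Cauchy estimate and (12) give
$$
|\partial^\nu(E-E_M)|\le m!\,e^{Cm}2^{-M},\qquad|\partial^\nu\Pi(E-E_M)|\le(M+1)^{4m}e^{Cm}2^{-M}.
$$
Since $\Pi E_M=E_M$, deleting $\Pi$ from (13) costs at most $(CMm)^{Cm}2^{-M}$.

It remains to identify $\partial^\nu E/E$. For $h$ supported on $I$,
$$
\frac{E(y_I+h_I)}{E(y_I)}=e^{(\eta+2Dy)^\top h+h^\top Dh},\qquad e^{\mathcal D}e^{\eta^\top h}=e^{\eta^\top h+h^\top Dh}.
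$$
Applying $\partial_h^\nu$ at $h=0$ to both identities shows that $\partial^\nu E/E=(e^{\mathcal D}P_\nu)(\eta+2Dy)$. ∎

### B.3 Proof of Lemma 5

All half-widths of $\mathbb B$ are at least $r$. At any point of $\mathbb B$, a direction $v$ splits as $v'-v''$, where $v'$ and $v''$ have disjoint supports and every coordinate points toward the center. The segments of $\ell_\infty$ length $r$ in these two directions stay in $\mathbb B$. Markov's inequality on each segment gives
$$
\|\partial_vQ\|_{\mathbb B}\le(4k^2/r)\,\|v\|_\infty\|Q\|_{\mathbb B}. \tag{14}
$$
Both $(\eta',\widehat\Psi)$ and $(\tilde\eta,\Psi)$ lie in $\mathbb B$. By (14), the values of $Q$ at these points differ by at most $C\varepsilon k^2\|Q\|_{\mathbb B}$.

Let $\sigma$ be uniform on $\{-1,1\}^p$. Then $\mathcal D=\mathbb E_\sigma[\partial_{D\sigma}\partial_\sigma]$, with both derivatives taken in $\eta$, and $\|D\sigma\|_\infty\le d\varepsilon$. By (14), $\mathcal D$ has norm at most $16d\varepsilon k^4/r^2$ on polynomials of degree at most $k$. Since $\varepsilon k^4\le1$, summing the exponential series gives $\|e^{\mathcal D}Q-Q\|_{\mathbb B}\le C\varepsilon k^4\|Q\|_{\mathbb B}$. ∎

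## Appendix C. Proof of Theorem 3

Put $\kappa=(\Gamma-1)/(\Gamma+1)$ and $Z(\theta)=\int_{-1}^1e^{\theta y}dy=2\sinh(\theta)/\theta$. The mean function $\Lambda=Z'/Z$ has modulus at most one on $\mathbb R$. Its derivative is positive and bounded below on compact intervals.

### C.1 Part (a)

Let $m=\lceil C'/\rho(np)\rceil$ with $C'$ large, and let $\gamma=\kappa\alpha/(80m)$. Define
$$
v_0(\theta)=e^{-20m|\theta|/\alpha},\qquad v=v_0\mathbf 1_{[-\alpha,\alpha]},\qquad b_a(x)=v(x-\gamma a)-v_0(x-\gamma a)\mathbf 1\{|x|\le\alpha\},
$$
$$
v_a(\theta)=v_0(\theta-\gamma a)\mathbf 1\{|\theta|\le\alpha\}+\frac2\alpha\mathbf 1\{|\theta|\le\alpha/2\}\int K_m\Big(\frac{2x}\alpha,\frac{2\theta}\alpha\Big)b_a(x)\,dx .
$$
By the reproducing property, $v_a$ and $v(\cdot-\gamma a)$ have the same moments of orders $0,\dots,m$.

We claim that $|v_a-v|\le\kappa v$. The first term of $v_a$ is within a factor $e^{\kappa/4}$ of $v$. The function $b_a$ is bounded by $e^{-15m}$, and its support has length at most $2\gamma$ and lies within $\gamma$ of $\pm\alpha$. By (8), the second term of $v_a$ has modulus at most $20^me^{-15m}$. On its support, $v\ge e^{-10m}$. The claim follows for large $C'$.

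Draw all $np$ triples $(\theta_t^{(i)},a_t^{(i)},y_t^{(i)})$ independently, with $z^{(i)}=\theta^{(i)}$, from a density proportional to
$$
v_a(\theta)e^{\theta y}\quad\text{(model 0)}\qquad\text{or}\qquad v(\theta)e^{(\theta+\gamma a)y}\quad\text{(model 1)}.
$$
In model 0, $\Phi=0$, and overlap holds because $(1+\kappa)/(1-\kappa)=\Gamma$. In model 1, $\Phi$ is $\gamma$ times the identity. The assignment density is proportional to $Z(\theta+\gamma a)$, so it lies in $[e^{-2\gamma},e^{2\gamma}]$. Both models are admissible for large $C'$.

The unnormalized densities of $(a,y)$ are $\int e^{xy}v_a(x)\,dx$ and $\int e^{xy}v(x-\gamma a)\,dx$. Expanding the exponential shows that they differ by at most $\|v\|_1C^m/m!$. The second is at least $e^{-2\alpha}\|v\|_1$. By (1), the laws of the full data are within $1/10$ in total variation.

In model 0, $\tau=0$. In model 1,
$$
\tau=\frac1p\sum_t\big[\Lambda(\theta_t+\gamma)-\Lambda(\theta_t-\gamma)\big]\ge c\gamma.
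$$
The test that compares $\hat\tau$ with $c\gamma/2$ errs with probability at least $9/20$ in one of the models. Since $\gamma\ge c'\rho(np)$, part (a) follows. ∎

### C.2 Part (b)

Let $\Phi$ be $\beta$ times the identity. Then $\tau=p^{-1}\sum_th(\theta_t)$, where $h(\theta)=\Lambda(\theta+\beta)-\Lambda(\theta-\beta)$. Put $W(\theta)=Z(\theta-\beta)$. Let $P$ be the best uniform approximation to $Wh$ on $[-\alpha,\alpha]$ of degree at most $m$, and let $e_m$ be its error.

**A lower bound on $e_m$.** The function $G=Z(\cdot+\beta)(Wh-P)$ is entire. At $\theta_0=-\beta+\mathrm i\pi$ it equals $Z(-2\beta+\mathrm i\pi)Z'(\mathrm i\pi)$, which is nonzero and independent of $m$.

Write $\theta=\alpha(\zeta+\zeta^{-1})/2$, and let $\theta_0$ correspond to $|\zeta|=R>1$. On $|\zeta|=1$, we have $|G|\le Ce_m$. On $|\zeta|=R^2$, Bernstein's growth inequality for $P$ gives $|G|\le CR^{2m}$. Hadamard's three-circles theorem gives $|G(\theta_0)|^2\le Ce_mR^{2m}$. Thus $e_m\ge cR^{-2m}$.

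**Two hidden laws.** By duality for best uniform approximation, there are probability measures $\nu_\pm$ on $[-\alpha,\alpha]$ with equal moments up to order $m$ and $\int Wh\,d(\nu_+-\nu_-)=2e_m$. Let $\pi_\pm$ be the probability measures proportional to $W\nu_\pm$.

If $\theta\sim\pi_\pm$ and $a=-1$, the outcome has density
$$
\int e^{(\theta-\beta)y}\,d\nu_\pm\Big/\int W\,d\nu_\pm .
$$
The two numerators differ by at most $C^m/m!$, as do the two denominators. The denominators lie in $[2,C]$. Hence the outcome laws are within $C^m/m!$ in total variation, while $\int h\,d(\pi_+-\pi_-)\ge e^{-Cm}$ for large $m$.

**The model.** Take $m=\lceil C'/\rho(p)\rceil$ and $\bar\pi=(\pi_++\pi_-)/2$. Each unit draws a uniform hidden sign $\sigma$. Given $\sigma$, the pairs $(a_t,\theta_t)$ are independent, $a_t$ is uniform, and
$$
\theta_t\mid a_t=1\ \sim\ \bar\pi,\qquad\theta_t\mid a_t=-1\ \sim\ (1-\kappa)\bar\pi+\kappa\pi_\sigma .
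$$
Set $z=(\sigma,\theta)$. The assignment odds given $z$ lie in $[1-\kappa,1+\kappa]$, so overlap holds.

The other units carry no information about the sign of unit 1. By (1), the laws of its data under the two signs are within $1/10$ in total variation. The two conditional means of $\tau$ differ by at least $\kappa e^{-Cm}/2=p^{-o(1)}$, and its conditional variance is at most $4/p$.

Test the sign by comparing $\hat\tau$ with the midpoint of these means. This test errs with probability at least $9/20$. By Chebyshev's inequality, $\tau$ is within a quarter of the gap of its conditional mean with probability $1-o(1)$. So $|\hat\tau-\tau|$ is at least a quarter of the gap with probability at least $1/3$, for large $p$. ∎

## Appendix D. Proof of Proposition 2

Fix $(\eta,\Psi')\in\mathbb B$ and $\lambda$ within $r$ of $[0,1]$. Put $H(y)=\eta^\top y+y^\top\Psi'y$. We show that, for small $r$, the integral of $e^{\lambda H}$ is nonzero and $|\mu_t(\lambda\eta,\lambda\Psi')|\le2$. This suffices, because $\mu_t$ is a ratio of entire functions of $\lambda$.

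Both cases use the same fact. If a nonvanishing function $W$ takes values in a sector of opening at most $2\pi/3$, then
$$
\Big|\int W\Big|\ge\frac12\int|W|>0. \tag{15}
$$

**Case (a).** For $I\subseteq[p]$, let $H_I$ collect the terms of $H$ that involve a site of $I$, and put $Z_I=\int e^{\lambda H_I}dy_I$. We prove by induction on $|I|$ that, for all boundary values in $[-1,1]$,
$$
Z_I\ne0,\qquad\Big|\int g(y_t)e^{\lambda H_I}dy_I\Big|\le2|Z_I|\quad\text{for }t\in I,\ |g|\le1.
$$
The empty set is trivial. For $t\in I$, put $I'=I\setminus\{t\}$ and $W(y_t)=e^{\lambda(H_I-H_{I'})}Z_{I'}$, so that $Z_I=\int W$. The induction hypothesis gives
$$
|\partial_{y_t}\log Z_{I'}|\le4|\lambda|\sum_{u\ne t}|\Psi'_{tu}|\le(1+r)(1+4dr).
$$
Also, $H_I-H_{I'}$ is real and bounded. After division by the value of $Z_{I'}$ at $y_t=0$, the argument of $W$ has modulus at most $(1+r)(1+4dr)+Cr$. This is below $\pi/3$ for small $r$, and (15) completes the induction.

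**Case (b).** Group the coordinates into consecutive blocks $Y_j$ of length $b$, with the last possibly shorter. Append a dummy block on which nothing depends. Then $H=\sum_jH_j(Y_j,Y_{j+1})$, with $|H_j|\le B'$ for a constant $B'$. Define
$$
\ell_1=1,\qquad\ell_{j+1}(Y')=\int\ell_j(Y)e^{\lambda H_j(Y,Y')}\,dY .
$$
Put $\omega=e^{-4B'}$. Choose $\vartheta\le\pi/3$ so small that $2(1-\omega)\tan(\vartheta/2)\le(1-\omega/2)\vartheta$. We claim that each $\ell_j$ is nonvanishing and takes values in a sector of opening $\vartheta$.

Rotate so that $|\arg\ell_j|\le\vartheta/2$. Define $\ell^0$ like $\ell_{j+1}$, with $\operatorname{Re}\lambda$ in place of $\lambda$. Then $\tan\arg\ell^0(Y')$ is the mean of $\tan\arg\ell_j$ under the probability density proportional to $e^{(\operatorname{Re}\lambda)H_j(\cdot,Y')}\operatorname{Re}\ell_j$.

Each of these densities dominates $\omega$ times the density proportional to $\operatorname{Re}\ell_j$. The range of $\tan\arg\ell^0$, and hence that of $\arg\ell^0$, therefore has length at most $(1-\omega/2)\vartheta$.

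By (15), $|\ell_{j+1}-\ell^0|\le2rB'|\ell^0|$. For small $r$, this widens the range of arguments by at most $8rB'\le\omega\vartheta/2$. The claim follows.

The same argument applies to the integrals taken from the right. The marginal weight of a block is the product of its left and right integrals, so it lies in a sector of opening $2\vartheta$. Now apply (15). ∎

## Appendix E. Proofs of Propositions 3 and 4

In both proofs we fix $h\in(0,1)$ and construct an estimator with error at most $Ch+o_{\mathbb P}(1)$, uniformly over the model. Letting $h$ decrease sufficiently slowly then gives consistency. Constants $C_h$ may depend on $h$.

### E.1 Proof of Proposition 3

By Proposition 1, the other units give an $\varepsilon$-accurate estimate with $\varepsilon\to0$, with probability tending to one. Condition on this estimate and on the unit's $(z,a)$.

Put $F(\eta)=p^{-1}\log Z(\eta,\Psi)$. The estimand is the derivative of $F$ at $\tilde\eta$ in direction $\mathbf 1$. By the variance bound, it is within $Ch$ of
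$$
\big[F(\tilde\eta+h\mathbf 1)-F(\tilde\eta)\big]/h .
$$
It suffices to estimate these two values of $F$ to within $Ch^2+o_{\mathbb P}(1)$.

The graph of $\widehat\Psi$ is a subgraph of that of $\Psi$. Delete at most $h^2p$ of its edges, leaving components $I$ of size at most $k=k(h^2)$. Comparing exponents gives, for every $\eta$,
$$
\Big|F(\eta)-\frac1p\sum_I\log Z(\eta_I,\widehat\Psi_{II})\Big|\le C(h^2+\varepsilon).
$$
By the Weierstrass theorem, in each dimension at most $k$, the function $\log Z$ is within $h^2$ of a fixed polynomial on the relevant compact set of fields and matrices. Shift these polynomials as in (5), and replace their monomials by $T_\nu$.

By Lemma 4, the statistic for component $I$ is bounded by $(CM)^{C_h}$. Its bias given $y_{-I}$ is at most $C_h\varepsilon+(CM)^{C_h}2^{-M}$. Fix $M$ so that the last term is at most $h^2$.

Color the components with $dk+1$ colors so that no edge of $\Psi$ joins two of the same color. The conditional Hoeffding argument of Appendix B makes the fluctuations $o_{\mathbb P}(1)$. ∎

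### E.2 Proof of Proposition 4

**The coefficients.** Let $t>b$, and let $x$ be a coordinate of $x_t$. Condition on all other variables that precede $y_t$. The density of $x$ is proportional to a product of at most $2b+1$ conditional densities, each bounded above and below. Thus $(x,y_t)$ has a basic law.

Apply Lemma 2 at the times $b+1,2(b+1),\dots$, with $\delta=1/p$. This estimates $\gamma$ and $\psi$ with error $\varepsilon\to0$. After rounding as in the proof of Theorem 2, only a bounded number of accurate candidates remain. We may therefore treat $\hat\gamma,\hat\psi$ as fixed.

**Localizing the value.** Couple two runs of the policy from different histories, using common randomization for the policy. All outcome densities are bounded below. So any $2b$ consecutive outcomes can be made to agree with probability at least $c$, after which the runs agree forever.

Consequently, for a large fixed $k$ and all $t>k$, the expected outcome at time $t$ is within $h$ of that of a run restarted from zeros at time $t-k$. The latter is a fixed continuous function of $(\theta_{t-k},\dots,\theta_t,\gamma,\psi)$. Approximate it within $h$ by a polynomial, and substitute $\hat\gamma,\hat\psi$.

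**Estimating the polynomial.** Replace each power $\theta_s^j$ by
$$
R_{s,j}=\sum_{l\le j}\binom jl(-\hat\gamma^\top x_s)^{j-l}\,T_l(y_s),
$$
where $T_l$ is (6) in dimension one with $\widehat\Psi=\hat\psi$. By Lemma 4, $|R_{s,j}|\le(CM)^{C_h}$. Its mean given the variables preceding $y_s$ is within $(CM)^{C_h}(\varepsilon+2^{-M})$ of $\theta_s^j$.

Condition successively from time $t$ back to time $t-k$. Each product of these statistics then has bias at most $(CM)^{C_h}(\varepsilon+2^{-M})$ given the history before time $t-k$, with a larger $C_h$. Fix $M$ so that the total bias is at most $h+o(1)$.

Finally, average over $t>k$. Along each residue class modulo $k+1$, the centered statistics are bounded martingale differences. Their average is therefore $o_{\mathbb P}(1)$. ∎

## References

- Abadie, A., Diamond, A. and Hainmueller, J. (2010). Synthetic control methods for comparative case studies. *J. Amer. Statist. Assoc.*
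- Barvinok, A. (2016). *Combinatorics and Complexity of Partition Functions*. Springer.
- Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*
- Cai, Y., Kalavasis, A., Mamali, K., Mehrotra, A. and Zampetakis, M. (2025). What makes treatment effects identifiable? Characterizations and estimators beyond unconfoundedness. arXiv:2506.04194.
- Chamberlain, G. (1986). Asymptotic efficiency in semi-parametric models with censoring. *J. Econometrics*.
- Dagan, Y., Daskalakis, C., Dikkala, N. and Kandiros, A. V. (2021). Learning Ising models from one or multiple samples. *STOC*.
- D'Haultfœuille, X. and Maurel, A. (2013). Another look at the identification at infinity of sample selection models. *Econometric Theory*.
- Gassiat, É., Le Corff, S. and Lehéricy, L. (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. *Ann. Statist.*
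- Hyvärinen, A. (2005). Estimation of non-normalized statistical models by score matching. *JMLR*.
- Kotekal, S. (2024). Variance estimation in compound decision theory under boundedness. *NeurIPS*.
- Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*.
- Lipton, R. J. and Tarjan, R. E. (1980). Applications of a planar separator theorem. *SIAM J. Comput.*
- Miao, W., Geng, Z. and Tchetgen Tchetgen, E. J. (2018). Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika*.
- Paschalidis, P., Daskalakis, C. and Shah, D. (2026). Causal inference for sequential settings under interference and latent confounding. arXiv:2607.14940.
- Patel, V. and Regts, G. (2017). Deterministic polynomial-time approximation algorithms for partition functions and graph polynomials. *SIAM J. Comput.*
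- Rosenbaum, P. R. (2002). *Observational Studies*. Springer.
- Shah, A., Dwivedi, R., Shah, D. and Wornell, G. W. (2022). On counterfactual inference with unobserved confounding. arXiv:2211.08209.
- Sood, M. and Shah, D. (2026). Causal inference with unobserved confounding: A mixture learning perspective. arXiv:2609.23219.
- Taeb, A., Shah, P. and Chandrasekaran, V. (2020). Learning exponential family graphical models with latent variables using regularized conditional likelihood. arXiv:2010.09386.
- Vuffray, M., Misra, S., Lokhov, A. Y. and Chertkov, M. (2016). Interaction screening: Efficient and sample-optimal learning of Ising models. *NeurIPS*.
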